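# Lower Bounds for Mixed-Precision Evaluation of Polynomials and Functions of Matrices in the Standard Rounding Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision reduces the cost of the Paterson–Stockmeyer method by a constant factor. We determine, up to constant factors, how many matrix products must remain in high precision in any evaluation scheme. The schemes considered consist of matrix products, inversions, and exact linear combinations. Their error must be at most $2^{-p}$ for all complex matrices in a ball and for all rounding errors allowed by the standard model. We count only operations with more than $(1-\eta)p$ bits, for a fixed small $\eta>0$, and allow up to $2^{\eta p/4}$ operations in total. For most polynomials of degree $m\le p$ whose coefficients decay to no less than the target accuracy, order $\sqrt m$ high-precision operations are necessary, provided that the precisions and exponents used are $O(p)$. For the exponential, cosine, sine, and logarithm, order $\log p$ are necessary, even with exponents of $\sqrt p$ bits, and near the origin this number is sufficient. A bounded number suffices near the origin if and only if the function is algebraic. The results do not apply to error-free transformations or to algorithms that act on individual matrix entries.

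**Key words.** Paterson–Stockmeyer method, mixed-precision algorithm, lower bound, rounding error analysis, iterative refinement, matrix function

**MSC codes.** 65F60, 65G50, 68Q17, 14P10

## 1. Introduction

The Paterson–Stockmeyer (PS) method [18] evaluates $f(X)=\sum_{j=0}^m b_jX^j$ at $X\in\mathbb C^{n\times n}$ with about $2\sqrt m$ matrix products. It underlies arbitrary precision algorithms for matrix functions such as [9]. Liu [16] observed that when the $b_j$ decay, many of these products can be formed in lower precision. He measures cost by weighting each product with its number of digits, and for Taylor approximants of the exponential he reports savings of roughly 20% to 40% in this measure.

For other problems mixed precision achieves far more. Iterative refinement needs the working precision only for a few residuals [12], and this applies also to the matrix square root [10]. One would like to know whether a better scheme could do the same for a general polynomial or for the exponential.

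The existing lower bounds do not decide this. Paterson and Stockmeyer showed by counting parameters that some polynomials require order $\sqrt m$ products, and recent improvements of their method save one or two products [2], [13]. In mixed precision, however, cheap products can supply as many parameters as one likes. Borwein and Borwein [5] noted that degree considerations force order $\log p$ operations for approximating the elementary functions to $p$ bits; see Ahrendt [1] for an upper bound. That argument applies equally to the square root, which needs only one high-precision product. For the scalar exponential and logarithm, Brent's algorithms [6], based on the arithmetic-geometric mean (AGM), cost as much as $O(\log p)$ full-precision products. We know of no earlier matching lower bound for schemes that may vary the precision.

In this work we prove lower bounds that count only the operations carried out in nearly full precision. We obtain three results.

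- For most polynomials of degree $m\le p$ with decaying coefficients, order $\sqrt m$ such operations are necessary when precisions and exponents are $O(p)$ (Theorem 4.1). The method of [16] is then optimal up to a constant factor.
- For $e^X$, $\cos X$, $\sin X$, and $\log(I+X)$ near $X=0$, the least number of such operations has order exactly $\log p$ (Theorems 3.1 and 3.2). For scalars, the order of Brent's cost is optimal in our model.
- Near $X=0$, a bounded number suffices precisely for algebraic functions (Corollary 3.4).

The last two lower bounds allow exponents of $\sqrt p$ bits. All three allow exponentially many low-precision operations. Our idea is that the output must be insensitive to each low-precision operation, and that for analytic functions this insensitivity persists when the operands are taken from *different* inputs. The low-precision operations can then be eliminated. What remains represents $f(x)$ as a nearly stationary value of a cubic polynomial in few variables.

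As in the impossibility results of Demmel, Dumitriu, Holtz, and Koev [8], rounding errors are treated as arbitrary small perturbations. This is the setting of the analysis in [16]. It excludes techniques that rely on some products being exact [17], so our results are not lower bounds on bit complexity.

Section 2 defines the model and proves the representation by cubic polynomials. Section 3 treats the exponential and other transcendental functions, and Section 4 treats general polynomials. Conclusions are given in Section 5.

Throughout, $\|\cdot\|$ is a subordinate matrix norm, and $0<\rho\le1$ and $0<\eta\le1/4$ are fixed. The function $f$ has real Taylor coefficients and is analytic in a neighbourhood of the disc $|x|\le\rho$.

## 2. Rounding error analysis of general evaluation schemes

A *scheme* of length $N$ starts from $W_{-1}=I$ and $W_0=X$. Its $i$th operation forms linear combinations $U_i$, $V_i$ of $W_{-1},\dots,W_{i-1}$ and computes either a product or an inverse in a precision of $d_i\ge1$ bits:

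$$
\begin{aligned}
W_i&=U_iV_i+E_i, & \|E_i\|&\le 2^{-d_i}\|U_i\|\|V_i\|+K^{-1},\\
\text{or}\quad W_i&=U_i^{-1}+E_i, & \|E_i\|&\le 2^{-d_i}\|U_i^{-1}\|+K^{-1}.
\end{aligned}\tag{2.1}
$$

The output $Y$ is a linear combination of the $W_i$. Linear combinations are exact and free of charge, and their coefficients are arbitrary fixed complex numbers. The bounds (2.1) are the standard model with an underflow term [11, Chaps. 2 and 3], with factors depending on $n$ absorbed in $d_i$. We write the overflow threshold as $K=2^{Rp}$ and call $R\ge1$ the *range*. It corresponds to exponents of about $\log_2(Rp)$ bits.

**Definition 2.1.** A scheme *computes $f$ to $p$ bits* if the following holds for every $X\in\mathbb C^{n\times n}$ with $\|X\|\le\rho$ and all errors satisfying (2.1): the required inverses exist, all $U_i,V_i,W_i$ have norm at most $K$, and $\|Y-f(X)\|\le2^{-p}$. An operation is *high* if $d_i>(1-\eta)p$ and *low* otherwise. The scheme is *short* if $N\le2^{\eta p/4}$. Its *cost* is $\sum_i d_i/p$.

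The cost is the measure of [16], expressed in units of one $p$-bit product. If the precisions depend on $X$ but the operations do not, we take $d_i$ to be the largest precision used for operation $i$.

Our lower bounds use only inputs $X=xI$ and errors that are complex multiples of $I$. They therefore hold for each fixed $n\ge1$, and also when (2.1) is replaced by its componentwise form.

We call $t$ an *$\epsilon$-critical value* of a real polynomial $L$ on $\mathbb R^\nu$ if $t=L(\zeta)$ for some $\zeta$ with $\|\zeta\|_2^2\le\nu$ and $\|\nabla L(\zeta)\|_2\le\epsilon$. The following theorem is the basis of all the lower bounds.

**Theorem 2.2.** *Let $p$ be sufficiently large in terms of $\rho$ and $\eta$, and let $0\le k\le p$ and $\Lambda\ge1$. There is a set $\mathcal C$ of real polynomials $L(x,\zeta)$ of degree at most $3$, with $\zeta\in\mathbb R^{8k+11}$ and*

$$|\mathcal C|\le 2^{90(\Lambda+2)(k+1)^2p},$$

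*that has the following property. Suppose that $|f|\le2^p$ on $|x|\le\rho$, and that $f$ is computed to $p$ bits by a short scheme with range $R$, precisions at most $\Lambda p$, and at most $k$ high operations. Put*

$$r=\frac{\rho\eta}{40R}.\tag{2.2}$$

*Then there is an $L\in\mathcal C$ such that, for every $x\in[-r,r]$, $f(x)$ is a $2^{-\eta p/3}$-critical value of $L(x,\cdot)$.*

For example, $\sqrt{1+x}$ is a critical value of $\xi+\sigma(1+x-\xi^2)$, whose one nonlinear constraint corresponds to the residual in iterative refinement. The theorem says that every scheme has a similar description, whose size does not depend on the number of low operations.

### 2.1. Sensitivity to the individual operations

Consider the scheme on scalars $|x|\le\rho$. Let $u_i(x)$, $v_i(x)$, $w_i(x)$, and $y(x)$ be the operands, results, and output when all errors vanish. Let $\lambda_i(x)$ be the derivative of the output with respect to $E_i$ at zero errors. These derivatives are the coefficients of first-order rounding error analysis [15]. All these functions are rational and have no poles in the closed disc. Set

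$$
(\alpha_i,\beta_i,\gamma_i,\mu_i)=
\begin{cases}(u_i,\,v_i,\,w_i,\,\lambda_i)&\text{for a product},\\ (u_i,\,w_i,\,1,\,-\lambda_iw_i)&\text{for an inversion},\end{cases}
$$

so that $\alpha_i\beta_i=\gamma_i$ in both cases. Given two points $x$ and $z$, write $\Delta\phi=\phi(z)-\phi(x)$.

**Lemma 2.3.** *For $|x|,|z|\le\rho$,*

$$y(z)-y(x)-y'(x)(z-x)=\sum_{i=1}^N\mu_i(x)\,\Delta\alpha_i\,\Delta\beta_i.\tag{2.3}$$

*Proof.* Linearize the scheme at $x$. An input perturbation $\dot x$ and errors $\dot E_i$ propagate by

$$\dot w_i=v_i\dot u_i+u_i\dot v_i+\dot E_i\qquad\text{or}\qquad \dot w_i=-w_i^2\dot u_i+\dot E_i,$$

with coefficients evaluated at $x$. They produce $\dot y=y'(x)\dot x+\sum_i\lambda_i(x)\dot E_i$. The differences $\Delta w_i$ satisfy this linear recurrence exactly if we take $\dot x=z-x$, $\dot E_i=\Delta u_i\Delta v_i$ for a product, and $\dot E_i=-w_i(x)\Delta u_i\Delta w_i$ for an inversion. ∎

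The next lemma shows that the low operations contribute almost nothing to (2.3).

**Lemma 2.4.** *Let $|x_1|,|x_2|,|x_3|\le r$, with $r$ as in (2.2). Then*

$$|\mu_i(x_1)\alpha_i(x_2)\beta_i(x_3)|\le\begin{cases}2^{-3\eta p/4}&\text{if operation $i$ is low},\\ 2^{\Lambda p}&\text{if } d_i\le\Lambda p.\end{cases}$$

*Proof.* Fix $|x|\le\rho$. Let $E_i$ vary over the disc of radius $2^{-d_i}|w_i(x)|+K^{-1}$, with all other errors zero. The output is analytic in $E_i$ and stays within $2^{-p}$ of $f(x)$. Cauchy's estimate gives $|\lambda_iw_i|\le2^{d_i-p}$ and $|\lambda_i|\le K$. Hence, throughout $|x|\le\rho$,

$$|\mu_i\alpha_i\beta_i|\le2^{d_i-p},\qquad|\mu_i|\le K^2,\qquad|\alpha_i|,|\beta_i|\le K.$$

We may assume that none of the three functions vanishes identically.

We now use the argument of Harnack's inequality. If $g$ is analytic with $|g|\le1$ on $|x|\le\rho$, then $\log|g|$ is subharmonic and nonpositive. At points of modulus at most $r$ the Poisson kernel is at least $\kappa=(\rho-r)/(\rho+r)$. So at these points

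$$\log|g(x)|\le\frac{\kappa}{2\pi}\int_0^{2\pi}\log|g(\rho e^{\mathrm i\theta})|\,d\theta .$$

Apply this to $\mu_i/K^2$, $\alpha_i/K$, and $\beta_i/K$ at $x_1$, $x_2$, and $x_3$, respectively. Adding the three inequalities gives

$$|\mu_i(x_1)\alpha_i(x_2)\beta_i(x_3)|\le2^{\kappa(d_i-p)}K^{4(1-\kappa)}.$$

Since $1-\kappa\le\eta/(20R)$, we have $K^{4(1-\kappa)}\le2^{\eta p/5}$ and $\kappa\ge19/20$. Both bounds follow. ∎

### 2.2. Proof of Theorem 2.2

Let $H$ be the set of high operations. Each low term in (2.3) expands into four products of the kind bounded in Lemma 2.4. As the scheme is short, for $|x|,|z|\le r$ we have

$$\Big|y(z)-y(x)-y'(x)(z-x)-\sum_{h\in H}\mu_h(x)\Delta\alpha_h\Delta\beta_h\Big|\le4\cdot2^{-\eta p/2}.\tag{2.4}$$

Discard any $h\in H$ for which $\alpha_h$ or $\beta_h$ vanishes identically. For the others, divide $\alpha_h$ and $\beta_h$ by their maximum moduli on $|x|\le r$. Divide $\gamma_h$, and multiply $\mu_h$, by the product of these maxima. This preserves (2.4) and the relation $\alpha_h\beta_h=\gamma_h$. By Lemma 2.4 we now have

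$$|\alpha_h|,|\beta_h|,|\gamma_h|\le1,\qquad|\mu_h|\le2^{\Lambda p}\qquad\text{on }|x|\le r.$$

Let $\mathcal V$ be the span of the functions $1$, $x$, $y$, and $\alpha_h,\beta_h,\gamma_h$ for $h\in H$. Its dimension $q$ is at most $3k+3$. Choose points $z_1,\dots,z_q$ in $|z|\le r$ that maximize the modulus of the interpolation determinant of a basis of $\mathcal V$. By Cramer's rule the corresponding Lagrange functions satisfy $|\xi_j(x)|\le1$ for $|x|\le r$.

For $\phi\in\mathcal V$ define the linear form $[\phi]=\sum_j\phi(z_j)\xi_j$ in independent variables $\xi_j$. At $\xi=\xi(x)$ it takes the value $\phi(x)$. With $\mathrm{id}$ denoting the function $x$, consider the cubic polynomial

$$\mathcal L(x,\xi,\sigma)=[y]+\sigma_{-1}\big(1-[1]\big)+\sigma_0\big(x-[\mathrm{id}]\big)+\sum_{h\in H}\sigma_h\big([\alpha_h][\beta_h]-[\gamma_h]\big).\tag{2.5}$$

For $|x|\le r$, evaluate it at $\xi=\xi(x)$ and

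$$\sigma_h=\mu_h(x),\qquad\sigma_0=y'(x),\qquad\sigma_{-1}=y(x)-xy'(x)+\sum_{h\in H}\mu_h(x)\gamma_h(x).$$

At this point the factor multiplying each $\sigma$ variable vanishes. Thus $\mathcal L=y(x)$ and $\nabla_\sigma\mathcal L=0$. Moreover,

$$\frac{\partial\mathcal L}{\partial\xi_j}=y(z_j)-\sigma_{-1}-\sigma_0z_j+\sum_{h\in H}\mu_h(x)\big(\alpha_h(z_j)\beta_h(x)+\alpha_h(x)\beta_h(z_j)-\gamma_h(z_j)\big).$$

The last bracket equals $\gamma_h(x)-\Delta\alpha_h\Delta\beta_h$ with $z=z_j$. So $\partial\mathcal L/\partial\xi_j$ is exactly the quantity bounded in (2.4).

It remains to pass to a finite set of real polynomials. Put $\Gamma=2^{(\Lambda+2)p}$. We have $|y|\le2^{p+1}$ on $|x|\le\rho$, and hence $|y'|\le2^{2p}$ on $|x|\le r$ for large $p$. All the chosen values of the $\sigma$ variables therefore have modulus at most $\Gamma$. Replace $\sigma$ by $\Gamma\sigma$ in (2.5), so that every coordinate of our point has modulus at most $1$. Pad with zero coefficients and zero forms until there are $3k+3$ variables $\xi_j$ and $k$ indices $h$.

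The polynomial is now specified by $(3k+3)^2$ complex coefficients of linear forms. Those of $[y]$ have modulus at most $\Gamma$, and the others have modulus at most $1$. Round their real and imaginary parts to multiples of $\Gamma^{-3}$, and call the resulting polynomial $\widetilde{\mathcal L}$. At our point this changes the value and each partial derivative by $O((k+1)^3\Gamma^{-2})$, which is at most $2^{-p}$. There are at most $\Gamma^5$ possibilities for each of $18(k+1)^2$ real numbers.

Let $\mathcal C$ consist of the polynomials

$$L=\operatorname{Re}\widetilde{\mathcal L}+2^{1-p}\tau,$$

as the rounded coefficients range over these possibilities. Here $x$ is real, and $\zeta$ consists of a new real variable $\tau$ and the real and imaginary parts of $\xi$ and $\sigma$. The set $\mathcal C$ has the stated size.

Since $|y(x)-f(x)|\le2^{-p}$, some $\tau\in[-1,1]$ gives $L=f(x)$. Each of the $8k+11$ partial derivatives is then at most $5\cdot2^{-\eta p/2}$ in modulus. For large $p$ the gradient has norm at most $2^{-\eta p/3}$. ∎

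### 2.3. Near-critical values of cubic polynomials

To apply Theorem 2.2 we need to know that near-critical values are scarce. Part (a) below is a version of Yomdin's quantitative Sard theorem [19] with explicit dependence on the dimension. The proof is in Appendix A.

**Lemma 2.5.** *There is an absolute constant $C$ with the following property. Let $L(x,\zeta)$ be a real polynomial of degree at most $3$, with $\zeta\in\mathbb R^\nu$, and let $\Sigma_x$ be the set of $\epsilon$-critical values of $L(x,\cdot)$.*

*(a) For every real $x$, the set $\Sigma_x$ has measure at most $2^{C\nu^2}\epsilon$.*

*(b) There is a nonzero real polynomial $P(x,t)$ of degree at most $2^{C\nu}$ such that, for every real $x$, each point of $\Sigma_x$ is within $2^{C\nu^2}\epsilon$ of a real zero of $P(x,\cdot)$.*

## 3. The matrix exponential and other transcendental functions

We call $e^x$, $\cos x$, $\sin x$, and $\log(1+x)$ the *four elementary functions*, and take $\rho<1$ for the logarithm.

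### 3.1. The lower bound

**Theorem 3.1.** *Let $k_f(p)$ be the least number of high operations in a short scheme of range at most $2^{\sqrt p}$ that computes $f$ to $p$ bits.*

*(a) If $f$ is not algebraic, then $k_f(p)\to\infty$ as $p\to\infty$.*

*(b) There is an absolute constant $c>0$ such that $k_f(p)\ge c\log_2p$ for each of the four elementary functions and all sufficiently large $p$.*

*Proof.* Suppose that a scheme has $k$ high operations, where

$$D:=\big\lfloor2^{C(8k+11)}\big\rfloor\le p^{1/20}.\tag{3.1}$$

Apply Theorem 2.2, with any $\Lambda$ large enough for the scheme, and then Lemma 2.5(b). Note that $k=O(\log p)$. We obtain a nonzero polynomial $P$ of degree at most $D$ such that, for each $x\in[-r,r]$, $P(x,\cdot)$ has a zero within $2^{-\eta p/4}$ of $f(x)$.

Normalize $P$ so that the moduli of its coefficients sum to $1$. Put

$$g(x)=P(x,f(x))=\sum_jg_jx^j,\qquad G=1+\max_{|x|\le\rho}|f(x)|.$$

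Then $|g|\le G^D$ on $|x|\le\rho$, and $|g|\le\delta:=DG^D2^{-\eta p/4}$ on $[-r,r]$.

Let $M=\lceil p^{1/8}\rceil$ and $h=2^{-p^{3/4}}$. Since $R\le2^{\sqrt p}$, we have $Mh\le r$ for large $p$. At the points $0,h,\dots,(M-1)h$, the Taylor polynomial $\sum_{j<M}g_jx^j$ has modulus at most $\delta+2G^D(Mh/\rho)^M$.

For the nodes $0,1,\dots,M-1$, the moduli of the coefficients of the $l$th Lagrange polynomial sum to at most $M\binom{M-1}{l}$. These bounds total at most $4^M$. Interpolation therefore gives, for large $p$,

$$|g_j|\le4^M\big(\delta h^{-M}+2G^D(M/\rho)^Mh\big)\le2^{-p^{2/3}},\qquad0\le j<M.\tag{3.2}$$

For (a), suppose that $k$ is bounded along a sequence $p\to\infty$. Then $D$ is bounded, and a subsequence of the normalized polynomials converges to some $P_\infty\ne0$. By (3.2), every Taylor coefficient of $P_\infty(x,f(x))$ vanishes. Thus $f$ is algebraic.

For (b), put $M_0=2(D+1)^2$, so that $M_0\le M$ for large $p$. We claim that for every nonzero $Q$ of degree at most $D$, the function $Q(x,f(x))$ vanishes at $0$ to order less than $M_0$. For $e^x$, $\cos x$, and $\sin x$, it is a nonzero solution of a linear differential equation with constant coefficients of order at most $(D+1)(2D+1)$, which proves the claim. For the logarithm, substitute $x=e^t-1$ and argue in the same way.

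Consequently the matrix with entries

$$\frac{d^j}{dx^j}\big(x^af(x)^b\big)\Big|_{x=0},\qquad j<M_0,\quad a+b\le D,$$

has full column rank. Its entries are integers, because all derivatives of $f$ at $0$ are integers. By Cauchy's estimate they have modulus at most $2^{O(M_0\log M_0)}$. The matrix maps the coefficient vector of $P$ to $(j!\,g_j)_{j<M_0}$. Cramer's rule for a nonsingular square submatrix gives

$$1\le2^{O(M_0^2\log M_0)}\max_{j<M_0}|g_j|.$$

As $M_0^2=O(p^{1/5})$, this contradicts (3.2). Hence (3.1) fails for all large $p$, which proves (b). ∎

### 3.2. Schemes that attain the bound

The matching schemes use classical ingredients: Newton's method for algebraic functions [14], the AGM [6], and its matrix version [7]. The point that needs care is that rounding errors do not commute with $X$.

**Theorem 3.2.** *Let $f$ be algebraic or one of the four elementary functions, and let $\rho$ be sufficiently small. For all large $p$ there is a scheme of range $2$, without inversions, that computes $f$ to $p$ bits for every $n$. Its precisions are at most $p+O(\log p)$, and all but $k$ of them are at most $2p/3+O(\log p)$, where*

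*(a) $k=O(1)$ and $N=O(p)$ if $f$ is algebraic;*

*(b) $k=O(\log p)$ and $N=O(\log^3p)$ for the four elementary functions.*

*For $n=1$, the four elementary functions also have schemes of range $2$ and cost $O(\log p)$.*

We use one step of iterative refinement, with a finite difference in place of the derivative. All implied constants in this subsection are independent of $n$.

**Lemma 3.3.** *Let $\Phi$ be a map on matrices with bounded first and second derivatives in a fixed ball about $0$. Let $\mathcal R$ be Lipschitz in a fixed ball about $\Phi(0)$, with $\mathcal R(\Phi(0))=0$ and $\Phi(\mathcal R(Y))=Y$. If, as $\tau\to0$,*

$$Y=\Phi(0)+O(\tau^2),\qquad E=\mathcal R(Y)+O(\tau^3),\qquad Y_1=\Phi(-E/\tau)+O(\tau^2),$$

*then $Y+\tau(Y_1-Y)=\Phi(0)+O(\tau^3)$.*

*Proof.* We have $E=O(\tau^2)$. Hence $Y=\Phi(\mathcal R(Y))=\Phi(0)+\Phi'(0)E+O(\tau^3)$ and $Y_1-Y=-\Phi'(0)E/\tau+O(\tau^2)$. ∎

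With $\tau$ a small constant times $2^{-p/3}$, we therefore need one evaluation of the residual $\mathcal R$ to $p+O(1)$ bits and two evaluations of $\Phi$ to $2p/3+O(1)$ bits.

*Proof of Theorem 3.2.* We use two elementary facts. First, a bound for an analytic function on a disc gives, by Cauchy's estimates, bounds for the matrix function and its derivatives on a ball of half the radius. Second, consider an iteration with $O(\log p)$ steps, each with a bounded Lipschitz constant in a fixed neighbourhood of the exact iterates. It amplifies errors by at most $p^{O(1)}$, so $O(\log p)$ guard bits suffice.

All matrices below have norm $O(p)$, and the underflow term $2^{-2p}$ is negligible. We decrease $\rho$ finitely many times.

*Algebraic functions.* Let $Q(x,t)$ be the minimal polynomial of $f$, and let $e$ be the order at $0$ of $Q_t(x,f(x))$. Write $f=T+x^{e+1}g$, where $T$ is the Taylor polynomial of degree $e+1$, so that $g(0)=0$. Expanding $Q(x,T+x^{e+1}t)$ in powers of $t$ shows that it is a nonzero constant times $x^{2e+1}(t-x\Psi(x,t))$ for some polynomial $\Psi$. Thus $g=x\Psi(x,g)$.

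Fix the order of the factors in each monomial of $\Psi$. For small $\rho$ and $\|E\|\le1/2$, the map $Y\mapsto X\Psi(X,Y)+E$ sends the unit ball into the ball of radius $3/4$ and has Lipschitz constant at most $1/2$. Its fixed point $\Phi(E)$ is bounded and analytic in $E$, and $\Phi(0)=g(X)$. Fixed-point iteration evaluates $\Phi$ with $O(p)$ products and $O(1)$ guard bits. Apply Lemma 3.3 with $\mathcal R(Y)=Y-X\Psi(X,Y)$. Both this residual and the final assembly of $f(X)$ take $O(1)$ products, which proves (a).

*Inverses and square roots.* Starting from $Z=I$, the iterations

$$Z\leftarrow Z\big(2I-(I+X)Z\big),\qquad Z\leftarrow\tfrac12Z\big(3I-(I+X)Z^2\big)$$

converge quadratically to $(I+X)^{-1}$ and $(I+X)^{-1/2}$, with bounded iterates. So inverses and square roots near $I$ take $O(\log p)$ products. Apply Lemma 3.3 with $\Phi(E)=(I+X+E)^{1/2}$ and $\mathcal R(Y)=Y^2-I-X$. The square root then needs only one product with more than $2p/3+O(\log p)$ bits.

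*The logarithm.* Let $\kappa=2^{-p}$, and let $(a_j,b_j)$ be the AGM sequence starting from $(1,\kappa)$. The sequence starting from $(1,\kappa(1+x))$ is $(a_js_j(x),b_jt_j(x))$, where $s_0=1$, $t_0=1+x$, and

$$s_{j+1}=\frac{a_js_j+b_jt_j}{a_j+b_j},\qquad t_{j+1}=(s_jt_j)^{1/2}.\tag{3.3}$$

The disc $|z-1|\le1/10$ is convex and has a convex logarithmic image. Hence $s_j$ and $t_j$ are analytic and lie in this disc for $|x|\le1/10$.

Put $\chi_j=b_jt_j/(a_js_j)$ and $q_j=(1-\chi_j)/(1+\chi_j)$. Since $b_{j+1}/a_{j+1}\ge(b_j/a_j)^{1/2}$, after $O(\log p)$ steps we have $b_j/a_j\ge0.9$ and hence $|q_j|\le1/5$. Also $q_{j+1}=q_j^2/(1+\chi_{j+1})^2$ and $\operatorname{Re}\chi_{j+1}>0$, so $|q_{j+1}|\le|q_j|^2$. As $a_js_j=(1+q_j)a_{j+1}s_{j+1}$, a total of $J=O(\log p)$ steps gives the limit to relative accuracy $2^{-2p}$, uniformly in $x$.

For $0<z<1$ we have [4, Thm. 1.1 and eq. (1.3.10)]

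$$\frac{\pi}{2\operatorname{AGM}(1,z)}=\big(1+z^2\phi_1(z^2)\big)\log\frac4z+z^2\phi_2(z^2),$$

with $\phi_1,\phi_2$ analytic in the unit disc. Analytic continuation in $x$ gives $1/a_J=O(p)$ and

$$\log(1+x)=\log\frac4\kappa-\frac{\pi}{2a_J}\,s_J(x)^{-1}+O(p\,2^{-2p}),\qquad|x|\le1/10.\tag{3.4}$$

The matrices $s_j(X)$ and $t_j(X)$ are within $O(\rho)$ of $I$. We can therefore evaluate (3.3) and (3.4) at $X$ with $O(\log p)$ guard bits. Each step of (3.3) takes two high products, and the final inverse takes $O(\log p)$. Thus $k=O(\log p)$ and $N=O(\log^2p)$.

*The exponential.* Consider the iteration $Y\leftarrow Y(I+X-\log Y)$, starting from $I$. The exact iterates commute with $X$, and $F=X-\log Y$ is replaced at each step by $F-\log(I+F)$. They therefore stay within $O(\rho)$ of $I$ and converge quadratically to $e^X$. This gives a scheme with $O(\log^3p)$ products and $O(\log p)$ guard bits. Lemma 3.3, with $\Phi(E)=e^{X+E}$ and $\mathcal R(Y)=\log Y-X$, confines the high products to one logarithm. The cosine and sine are linear combinations of $e^{\pm\mathrm iX}$. This proves (b).

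*Scalars.* For $n=1$ the three Newton iterations correct their own errors, so their $j$th step needs only $O(2^j)$ bits, as in [6]. Inverses and square roots then cost $O(1)$, and the logarithm costs $O(\log p)$. The exponential costs $O\big(p^{-1}\sum_{2^j\le 2p}j2^j\big)=O(\log p)$. ∎

**Corollary 3.4.** *Consider schemes of range at most $2^{\sqrt p}$, and let $\rho$ be sufficiently small in terms of $f$.*

*(a) The sequence $k_f(p)$ is bounded if and only if $f$ is algebraic.*

*(b) For the four elementary functions, $k_f(p)=\Theta(\log p)$ for every $n$. For $n=1$ the least cost is also $\Theta(\log p)$.*

*Proof.* Since $\eta\le1/4$, a product with $2p/3+O(\log p)$ bits is low for large $p$. Combine Theorems 3.1 and 3.2. For the cost, note that a scheme with $k$ high operations costs at least $(1-\eta)k$, and that a scheme that is not short costs more than $2^{\eta p/4}/p$. ∎

## 4. General polynomials of matrices

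The schemes of Section 3.2 rely on identities satisfied by particular functions. The method of [16] uses only the decay of the coefficients. We now show that decay alone cannot reduce the order $\sqrt m$.

**Theorem 4.1.** *Fix $\Lambda\ge1$. There is a constant $c=c(\rho,\eta,\Lambda)>0$ such that the following holds for all large $p$. Let $1\le m\le p$ and $R\ge1$, and put*

$$\bar m=\min\{m,\ p/\log_2(2R)\}.$$

*Let $f(x)=\sum_{j=0}^mb_jx^j$, where the $b_j$ are independent and uniformly distributed in $[-\omega_j,\omega_j]$, with*

$$2^{-pj/m}\le\omega_j\le1.\tag{4.1}$$

*Then, outside an event of probability at most $2^{-c\bar mp}$, every short scheme of range $R$ and precisions at most $\Lambda p$ that computes $f$ to $p$ bits has at least $\lfloor c\sqrt{\bar m}\rfloor$ high operations.*

Condition (4.1) allows the coefficients to decay to the level of the target accuracy, which is the situation for which the method of [16] was designed. The scheme may depend on $f$ in any way.

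*Proof.* With $r$ as in (2.2), we have $\log_2(6/r)\le C_1\log_2(2R)$, where $C_1=\log_2(240/(\rho\eta))$. Put

$$\vartheta=\frac{\eta}{12(C_1+1)},\qquad s=\lceil\vartheta\bar m\rceil,\qquad k=\lfloor c\sqrt{\bar m}\rfloor-1.$$

We may assume that $k\ge0$. If $c^2\le\vartheta$, this implies $\vartheta\bar m\ge1$, so that $s\le2\vartheta\bar m$.

Let $x_l=lr/s$ for $0\le l<s$. Using $l!\ge(l/e)^l$ and $(l/s)^l\ge e^{-s/e}$, we find that the Vandermonde determinant of these points is

$$\prod_{l=1}^{s-1}l!\,(r/s)^l\ge(r/6)^{s^2/2}.$$

Condition on $b_s,\dots,b_m$. By (4.1), the vector $(f(x_0),\dots,f(x_{s-1}))$ then has density at most $2^{ps^2/(2m)}(6/r)^{s^2/2}$.

Fix $L$ in the set $\mathcal C$ of Theorem 2.2. Let $\Pi$ be the probability that $f(x_l)$ is a $2^{-\eta p/3}$-critical value of $L(x_l,\cdot)$ for every $l$. Lemma 2.5(a) gives

$$\log_2\Pi\le s\Big(C(8k+11)^2-\frac{\eta p}3+\frac s2\Big(\frac pm+\log_2\frac6r\Big)\Big).$$

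Inside the outer bracket, the last term is at most $\vartheta(1+C_1)p=\eta p/12$. The first is at most $121Cc^2p$, which is at most $\eta p/12$ for small $c$. Hence $\log_2\Pi\le-\vartheta\eta\bar mp/6$.

On the other hand,

$$\log_2|\mathcal C|\le90(\Lambda+2)c^2\bar mp\le\vartheta\eta\bar mp/12$$

for small $c$. So the union of these events over $L\in\mathcal C$ has probability at most $2^{-\vartheta\eta\bar mp/12}\le2^{-c\bar mp}$, provided that $c\le\vartheta\eta/12$. Since $|f|\le m+1\le2^p$ on the disc, Theorem 2.2 shows that outside this union no scheme of the stated kind has $k$ or fewer high operations. ∎

The PS method computes every such $f$ with $O(\sqrt m)$ products, range $2$, and precision $p+O(\log p)$. This gives the following conclusion.

**Corollary 4.2.** *Consider schemes of range $R\ge2$ and precisions at most $2p$, and let $m,p\to\infty$ in either of the following settings:*

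*(a) $R$ is fixed, $m\le p$, and (4.1) holds;*

*(b) $R\le p^{O(1)}$, $\omega_j=1/j!$, and $m!\le2^p$.*

*With probability tending to $1$, the least cost of computing $f$ to $p$ bits is $\Theta(\sqrt m)$. So is the least number of high operations in a short scheme.*

*Proof.* In (b), condition (4.1) holds because $(j!)^{1/j}$ is increasing, and $m=O(p/\log p)$. In both settings $\bar m$ is therefore at least a constant times $m$. Apply Theorem 4.1, and bound the cost as in Corollary 3.4. ∎

Setting (b) has the decay of the exponential series and allows exponents of $O(\log p)$ bits. Near the origin, a typical polynomial with this decay thus needs order $\sqrt m$ high products, whereas the exponential itself needs only order $\log p$.

## 5. Conclusions

In the standard rounding model, low-precision operations can be removed from the description of an evaluation scheme. A short scheme with $k$ high operations represents its function as a near-critical value of a cubic polynomial with $O(k)$ variables and $O(k^2)$ parameters.

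Counting parameters shows that the mixed-precision PS method is optimal up to a constant factor for typical decaying coefficients, in the settings of Corollary 4.2. Bounding degrees shows that, near the origin, a bounded number of high-precision products suffices only for algebraic functions, and that the exponential needs order $\log p$.

The results are asymptotic and the constants are not optimized. In particular, we do not show that the savings reported in [16] are the largest possible. For $n>1$ we have determined the number of high products for the exponential but not its total cost, which our results place between orders $\log p$ and $\log^3p$. Finally, Lemma 2.4 requires a single scheme to be accurate on a complex disc. Schemes restricted to Hermitian matrices, and algorithms that branch on computed values, call for a further argument.

## Appendix A. Proof of Lemma 2.5

We use the following case of effective quantifier elimination [3, Thm. 14.16]. Let $S\subset\mathbb R^2$ be defined by a prenex formula with $e\in\{1,2\}$ quantifier blocks, each of $\nu$ real variables, that involves at most eight real polynomials of degree at most $4$. Then $S$ is a Boolean combination of sign conditions on $2^{O(\nu^e)}$ polynomials of degree $2^{O(\nu^e)}$, with absolute implied constants.

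The product of the nonzero polynomials in this description is a nonzero polynomial of degree $2^{O(\nu^e)}$. It vanishes on the boundary of $S$, since away from its zeros all the signs are locally constant.

(a) Fix $x$ and suppress it from the notation. For $t\in\Sigma_x$ the set

$$S_t=\{\zeta:\ \|\zeta\|_2^2\le\nu,\ \ \|\nabla L(\zeta)\|_2^2\le\epsilon^2,\ \ L(\zeta)=t\}$$

is compact and nonempty. Its support function is convex and so is differentiable almost everywhere. Hence, for almost every $v\in\mathbb R^\nu$, the function $v^T\zeta$ has a unique maximizer on $S_t$.

By Fubini's theorem we can fix $v$ so that the maximizer $\zeta(t)$ is unique for almost every $t\in\Sigma_x$. The exceptional set is semialgebraic and hence finite. The function $\zeta(t)$ is semialgebraic, so it is continuously differentiable outside a finite set.

For $1\le j\le\nu$, consider the set of pairs $(t,z)$ satisfying

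$$\exists\zeta\ \forall\zeta':\quad\zeta\in S_t,\quad\zeta_j=z,\quad\big(\zeta'\in S_t\Rightarrow v^T\zeta'\le v^T\zeta\big).$$

Apart from finitely many values of $t$, this set is the graph of $\zeta_j(t)$. It has empty interior, so it lies in its own boundary, and therefore in the zero set of a nonzero polynomial of degree $B=2^{O(\nu^2)}$.

It follows that, for all but finitely many $z$, the equation $\zeta_j(t)=z$ has at most $B$ solutions. Integrating the number of solutions over $|z|\le\sqrt\nu$ gives

$$\int_{\Sigma_x}\Big|\frac{d\zeta_j}{dt}\Big|\,dt\le2\sqrt\nu\,B.$$

Differentiating $L(\zeta(t))=t$ gives $1\le\epsilon\sum_j|d\zeta_j/dt|$ almost everywhere on $\Sigma_x$. The measure of $\Sigma_x$ is therefore at most $2\nu^{3/2}B\epsilon\le2^{C\nu^2}\epsilon$.

(b) The set $\Sigma=\{(x,t):t\in\Sigma_x\}$ is defined with one quantifier block. Its boundary thus lies in the zero set of a nonzero polynomial $P$ of degree at most $2^{C\nu}$, after increasing $C$ if necessary.

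Let $t\in\Sigma_x$. The component of the compact set $\Sigma_x$ containing $t$ is a closed interval, and by (a) its length is at most $2^{C\nu^2}\epsilon$. If $t'$ is its upper endpoint, then $(x,t')$ lies on the boundary of $\Sigma$, and so $P(x,t')=0$. ∎
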